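\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\sl Proof:} }
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\bf On stopping models closed under pgf composition\\[1mm] that have no mass at one}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Consider stopping variables $N_1,N_2,\ldots$ such that the smallest value of $N_n$ is $n$ and the
pgfs satisfy $h_n\circ h_m=h_{nm}$. The familiar examples are the deterministic model, with
$E[N_n]=n$, and the Chebyshev models, with $E[N_n]=n^2$. It is proved that such a model exists with
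$E[N_n]=n^\alpha$ for every real $\alpha>1$. The models are explicit, their members are shifted
compound Poisson variables with a finite exponential moment, and for $\alpha\ge2$ they are extreme
reversible. In the converse direction, let $N\ge2$ be any non-degenerate stopping variable with a
finite exponential moment. It is proved that the smallest values of the variables commuting with $N$
form, up to a finite set, either the powers of one integer or the multiples of one integer. The second
case occurs exactly when the left tail of the associated Galton--Watson limit has no oscillation
on the logarithmic scale.

\section{Introduction}

Randomly stopped maxima, minima and sums are used to model floods, lifetimes and insurance claims.
Stopping twice composes the probability generating functions (pgfs) of the stopping variables. For this
reason, families of pgfs closed under composition underlie both the model extension of Marshall and
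Olkin (1997) and the theory of stability under random summation of Gnedenko and Korolev (1996) and
Bunge (1996).

Valero and Ginebra (2024) shows that in a smooth uniparametric stopping model closed under pgf
composition all pgfs commute and $\Pr(N=1)>0$. Valero and Ginebra (2026) extends this to connected
finite-dimensional models, and describes those that contain the identity. When $\Pr(N=1)=0$, the latter
paper shows that the variables commuting with $N$ are indexed by a set of integers, their smallest
values, and leaves that set undetermined. This case, known in branching processes as the B\"ottcher
case, is the one studied here.

Examples are hard to find in this case, because a continuous time branching process cannot produce
them. Klebanov et al.\ (2012) raises the problem of describing commuting pgfs that are not iterates
of a common one, and obtains from the theory of commuting rational functions a family based on
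Chebyshev polynomials, with means $n^2$. Apart from the deterministic model, the only B\"ottcher examples
that we know of are that family and its variants under $t\mapsto t^k$, which have the same means; see
also the survey in Sarantsev (2026). There is a parallel gap in the theory of Galton--Watson processes.
The logarithmic asymptotics of the left tail of the martingale limit involve a periodic factor (Biggins
and Bingham, 1993; Fleischmann and Wachtel, 2009), and the example of Hambly (1995) in which that
factor is constant comes from Brownian motion and again has exponent two.

One might therefore suspect that the exponents one and two are the only possible ones. The first
result of this paper is that every exponent $\alpha>1$ occurs. The second result is a rigidity theorem.
If a non-degenerate $N\ge2$ with an exponential moment commutes with one non-identity variable with
which it shares no iterate, then it commutes with a variable of smallest value $n$ for all large $n$ in an
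arithmetic progression.

Section 2 sets the notation and reviews the known examples. Section 3 constructs the new models, and
Section 4 states the rigidity theorem. Section 5 gives the consequences for reversibility and for
statistical model extensions. The two longer proofs are in the appendices.

\section{Stopping variables with no mass at one}

\subsection{Commuting variables and their means}

A stopping variable is a random variable with values in $\{1,2,\ldots\}$. Two of them commute if their
pgfs commute under composition. We write $[t^k]g$ for the $k$th Taylor coefficient of $g$ at zero.

\begin{definition}
A stopping variable $N$ is a light-tailed B\"ottcher variable if it is non-degenerate,
$\Pr(N=1)=0$, and $E[e^{\theta N}]<\infty$ for some $\theta>0$. If its smallest value is $\nu$ and
its mean is $\mu$, its exponent is $\alpha=\log\mu/\log\nu>1$. We always write $\beta=1/\alpha$.
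\end{definition}

Let $f$ be the pgf of such a variable, $f_j$ its $j$th iterate, and $Z_j$ the Galton--Watson process
with pgfs $f_j$. We use the following classical facts (Harris, 1948; Athreya and Ney, 1972). The limit
$W=\lim Z_j/\mu^j$ is positive and non-degenerate, with mean one. Its Laplace transform $\varphi$ is
analytic at zero and satisfies $\varphi(\mu s)=f(\varphi(s))$. Put $\psi=\varphi^{-1}$.

By B\"ottcher's theorem (Milnor, 2006) there is a function $B$, analytic at zero, with $B(0)=0$,
$B'(0)>0$ and $B\circ f=B^\nu$. Define
$$G(t)=\lim_{j\to\infty}\nu^{-j}\log|f_j(t)|,\qquad |t|<1.$$
On each compact set, $G=\nu^{-j}\log|B\circ f_j|$ for large $j$. Hence $G<0$, $G\circ f=\nu G$, and
$G(t)=\log|t|+O(1)$ at zero. The function $y\mapsto G(e^y)$ is analytic on $(-\infty,0)$, and it is
convex with derivative at least one, because each $\nu^{-j}\log f_j(e^y)$ is. Finally,
\begin{equation}\label{P}
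P(s)=-s^{-\beta}G(\varphi(s)),\qquad s>0,
\end{equation}
is positive and continuous, and $P(\mu s)=P(s)$.

The next statement is essentially known (Bunge, 1996; Sarantsev, 2026; Valero and Ginebra, 2026).

\begin{proposition}
Let $N$ be a light-tailed B\"ottcher variable, and let $g$ be the pgf of a stopping variable that
commutes with $N$ and has smallest value $n$. Then $G\circ g=nG$, $g=\varphi(n^\alpha\psi)$ on $(0,1]$,
and $P(n^\alpha s)=P(s)$. In particular $g$ is determined by $n$, and its mean is $n^\alpha$.
\end{proposition}
\pf One has $G(g(t))=\lim\nu^{-j}\log|g(f_j(t))|=nG(t)$. The ratio $\psi(g(\varphi(s)))/s$ is invariant
under $s\mapsto s/\mu$ and tends to $g'(1-)$ as $s\downarrow0$, so it is a constant $m$. It follows that
$P(ms)=nm^{-\beta}P(s)$. Since $P$ is bounded away from zero and infinity, $m=n^\alpha$. \eop

\subsection{Examples of multiplicative stopping models}

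\begin{definition}
A multiplicative stopping model with exponent $\alpha$ is a sequence $N_1,N_2,\ldots$ such that $N_n$
has smallest value $n$ and mean $n^\alpha$, and the pgfs satisfy $h_n\circ h_m=h_{nm}$ for all $n,m\ge1$.
\end{definition}

\textbf{Example 2.1:} The deterministic model, $h_n(t)=t^n$, has exponent one.

\textbf{Example 2.2:} Let $T_n$ be the Chebyshev polynomials. The functions $1/T_n(1/t)$ of Klebanov et
al.\ (2012) are the pgfs of the times taken by a simple random walk to reach $\pm n$. They form a
multiplicative model with exponent two.

\section{Multiplicative stopping models with any exponent}

\subsection{The models}

Fix $\alpha>1$ and $c\in[0,1)$, put $\gamma=1-\beta$, and define
$$w(t)=\Big(\frac{1-ct}{1-t}\Big)^{\gamma}=1+\sum_{k\ge1}w_kt^k,\qquad
u(x)=\int_0^xw(e^{-y})\,dy.$$
The function $u$ is an increasing bijection of $[0,\infty)$. Let $X=u^{-1}$, and for real $r>0$ put
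\begin{equation}\label{h}
h_r(e^{-x})=\exp\{-X(r\,u(x))\},\qquad\mbox{that is,}\qquad
\int_{h_r(t)}^1\frac{w(y)}{y}\,dy=r\int_t^1\frac{w(y)}{y}\,dy.
\end{equation}
Clearly $h_r\circ h_s=h_{rs}$. The difficulty is to show that $h_n$ has non-negative Taylor
coefficients for every positive integer $n$.

\begin{theorem}
Let $\alpha>1$. If $\alpha\ge2$, take $c=0$. If $\alpha<2$, take any $c\in[c_\alpha,1)$, where
$c_\alpha<1$ is a suitable constant depending only on $\alpha$. Then $h_1,h_2,\ldots$ are the pgfs of a
multiplicative stopping model with exponent $\alpha$. Moreover, for each $n\ge2$,
\begin{enumerate}
\item $N_n-n$ is compound Poisson and has a finite exponential moment, and
\item the stopping variables that commute with $N_n$ are exactly $N_1,N_2,\ldots$
\end{enumerate}
\end{theorem}

\subsection{A conformal map and the proof of Theorem 1}

Write $c=e^{-\varepsilon}$, with $\varepsilon=\infty$ when $c=0$. Put $\delta=1-c^\gamma$, and let
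$$\sigma(d\xi)=\frac{\sin\pi\gamma}{\pi}\Big(\frac{1-ce^{\xi}}{e^{\xi}-1}\Big)^{\gamma}d\xi,
\qquad 0<\xi<\varepsilon.$$

\begin{lemma}
The measure $\sigma$ has mass $\delta$, and $w_k=\int e^{-k\xi}\sigma(d\xi)$ for $k\ge1$. The function $u$
maps the strip $S=\{0<\Im x<\pi\}$ conformally onto the polygon
$$\Omega=\{v:\ 0<\Im v<\pi,\ \mbox{and}\ (\arg v<\beta\pi\ \mbox{or}\ \Im v>\pi\delta)\}.$$
On $S$ one has $-\gamma\pi<\arg u'<0$ and $0\le\Im(u(x)-x)\le\pi\delta$. The boundary values on the
negative axis satisfy $\Im u(-\xi)=\pi\sigma[0,\xi]$.
\end{lemma}
\pf The formula for $w_k$ is Cauchy's formula with the contour wrapped around the cut from $1$ to $1/c$.
Summing and integrating it gives
\begin{equation}\label{rep}
w(e^{-x})=1+\int\frac{\sigma(d\xi)}{e^{x+\xi}-1},\qquad
u(x)=x+\int\log\frac{1-e^{-x-\xi}}{1-e^{-\xi}}\,\sigma(d\xi).
\end{equation}
The mass of $\sigma$ follows from $w(-\infty)=c^\gamma$. The statements on $\Im u$ follow from
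(\ref{rep}), because $1-e^{-x-\xi}$ lies in the upper half-plane when $x\in S$.

The map $(1-ct)/(1-t)$ preserves the lower half-plane, which gives the bound on $\arg u'$. That bound
makes $u$ injective on the convex set $S$. On the boundary, $\arg u'=-\gamma\pi$ along
$(-\varepsilon,0)$ and $\arg u'=0$ along the other sides. Thus $u$ is the Schwarz--Christoffel map onto
$\Omega$. \eop

Repeated reflection in the sides of $\Omega$ at heights $0$ and $\pi$ extends $X$, with
$X(\bar v)=\overline{X(v)}$ and $X(v+2\pi i)=X(v)+2\pi i$. The extended domain contains the sector
$|\arg v|<\pi\min(\beta,1/2)$. The extension sends points of each strip $j\pi\le\Im v\le(j+1)\pi$ into
the same strip. Put
$$D(v)=X(v)-v,\qquad b(t)=\sum_{k\ge1}\frac{w_k}{k}t^k,\qquad \Lambda=b(1)<\infty.$$
Then $u(x)=x+\Lambda-b(e^{-x})$. The function $D$ has period $2\pi i$, is real on the lines of reflection,
and tends to $-\Lambda$ as $\Re v\to\infty$. It is therefore an analytic function of $e^{-v}$ near zero.
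For an integer $n\ge2$ and $t=e^{-x}$, it follows that
\begin{equation}\label{ell}
\ell(t):=\log\frac{h_n(t)}{t^n}=nx-X(nu(x))=n(b(t)-\Lambda)-D(nu(x))=\sum_{k\ge0}\ell_kt^k
\end{equation}
is analytic at $t=0$, with $\ell_0=-(n-1)\Lambda$.

\noindent{\sl Proof of Theorem 1:} The function $u(x)^\alpha$ is analytic at zero, with a simple zero
there, and $h_n$ multiplies it by $n^\alpha$. Hence $h_n$ is analytic at $1$, with $h_n(1)=1$ and
$h_n'(1)=n^\alpha$. So $\ell$ is analytic at every point of $[0,1]$, and $\ell(1)=0$.

Suppose that $\ell_k\ge0$ for all $k\ge1$. By Pringsheim's theorem the series (\ref{ell}) has radius of
convergence greater than one. Thus $h_n$ is a pgf with smallest value $n$, and part 1 holds. Part 2
follows from the uniqueness in Proposition 1. It remains to prove that $\ell_k\ge0$.

Let $\alpha\ge2$ and $c=0$, so that $\delta=1$ and $\beta\le1/2$. For $x\in S$, the point $nu(x)$ lies in the
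sector $0<\arg v<\beta\pi$, where $X$ is analytic, and $0\le\Im X(nu(x))\le n\pi$. Therefore $\ell$ extends
analytically to $\mathbb C\setminus[1,\infty)$ and is real on $(-\infty,1)$. In the lower half-plane,
$$\Im\ell=n\Im x-\Im X(nu(x))$$
is a bounded harmonic function whose upper limit at each real point is at most zero. So $\Im\ell\le0$
there, and $\ell$ is a Pick function. Its Nevanlinna representation (Schilling et al., 2012, Chapter 6) is
$$\ell(t)=\ell_0+at+\int_{[1,\infty)}\Big(\frac1{y-t}-\frac1y\Big)\rho(dy),$$
with $a\ge0$ and $\rho$ a positive measure. This gives $\ell_k\ge0$.

For $\alpha<2$ the sector contains the branch points $2\pi ij$, $j\ge1$, of $X$, and this argument fails.
Appendix 1 proves that $\ell_k\ge0$ for all $n\ge2$ and $k\ge1$ when $c$ is close enough to one. \eop

\textbf{Example 3.1:} For $\alpha=2$ one obtains $h_n(t)=T_n(t^{-1/2})^{-2}$, which is Example 2.2 after the
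change of variable $t\mapsto t^2$.

\textbf{Example 3.2:} For $\alpha=3$ the pgfs solve $th_n'=nh_n\{(1-h_n)/(1-t)\}^{2/3}$. Here
$E[N_n]=n^3$ and $\Pr(N_n=n)=e^{-(n-1)\Lambda}$, with $\Lambda=\frac32\log3+\pi/(2\sqrt3)$.

\section{Which variables commute with a given one?}

Let $\mathcal D_N$ be the set of smallest values of the stopping variables that commute with $N$. It is
closed under multiplication. Two integers greater than one are multiplicatively independent if the ratio of
their logarithms is irrational.

\begin{theorem}
Let $N$ be a light-tailed B\"ottcher variable with smallest value $\nu$ and exponent $\alpha$. The following
statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal D_N$ contains two multiplicatively independent integers.
\item[(b)] $-\log\Pr(W\le x)\sim Cx^{-1/(\alpha-1)}$ as $x\downarrow0$, for some $C\in(0,\infty)$.
\item[(c)] There is an integer $q\ge1$ such that, for all large $n$, one has $n\in\mathcal D_N$ if and only
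if $q$ divides $n$.
\end{enumerate}
If they hold, then $q$ divides a power of $\nu$, and $q=1$ when the pgf of $N$ has no zero in $0<|t|\le1$.
If they fail, then $\mathcal D_N$ consists of all but finitely many powers of a single integer.
\end{theorem}
\pf By (\ref{P}), $-\log\varphi(s)\sim P(s)s^\beta$ as $s\to\infty$. By de Bruijn's Tauberian theorem
(Bingham et al., 1987, Theorem 4.12.9), (b) holds if and only if $-\log\varphi(s)\sim ps^\beta$ for some
$p\in(0,\infty)$. Thus (b) says that $P$ is constant.

Under (a), Proposition 1 makes $P$ invariant under a dense group of dilations, so (b) holds. Appendix 2
proves that a constant $P$ implies (c), with $q$ as stated. Clearly (c) implies (a).

If (a) fails, all elements of $\mathcal D_N$ are powers of one integer. Their exponents form an additive
semigroup, which contains all large multiples of its greatest common divisor. \eop

For instance, if $2$ and $3$ belong to $\mathcal D_N$, composition only supplies the integers $2^j3^k$.
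Theorem 2 shows that $\mathcal D_N$ then contains every large integer, including every large prime.
Theorems 1 and 2 together also give the following.

\begin{corollary}
For every integer $\nu\ge2$ and every real $\mu>\nu$ there is an offspring law with smallest value $\nu$,
mean $\mu$ and a finite exponential moment for which (b) holds. If $W_1,W_2,\ldots$ are independent copies
of its martingale limit, independent of the variables $N_n$ of Theorem 1, then $W_1+\cdots+W_{N_n}$ has the
law of $n^\alpha W$ for every $n$.
\end{corollary}
\pf Take $N_\nu$ with $\alpha=\log\mu/\log\nu$. By Proposition 1, $h_n(\varphi(s))=\varphi(n^\alpha s)$. \eop

\section{Reversibility and statistically stable extensions}

Valero and Ginebra (2024) calls a pair $(N,N^*)$ extreme reversible if $h_{N^*}(t)=1-h_N^{-1}(1-t)$. This
means that an $N^*$-stopped minimum undoes an $N$-stopped maximum.

\begin{proposition}
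Let $\alpha\ge2$ and let $N_n$ be as in Theorem 1. Start a Markov branching process from one individual, and
let each individual be replaced at rate one by $k+1$ individuals with probability
$\beta/\{(k-1+\beta)(k+\beta)\}$, $k\ge1$. Its size $N_n^*$ at time $\alpha\log n$ is finite, and
$(N_n,N_n^*)$ is extreme reversible.
\end{proposition}
\pf Put $U(t)=\int_0^ty^{\beta-1}(1-y)^{-1}dy=t^\beta\sum_{k\ge0}t^k/(k+\beta)$ and
$g_s=U^{-1}(e^{-\beta s}U)$. By (\ref{h}), $1-h_n^{-1}(1-t)=g_{\alpha\log n}(t)$. Moreover
$\partial_sg_s=F(g_s)-g_s$, where
$$F(t)=t-\beta\,\frac{U(t)}{U'(t)}=\sum_{k\ge1}\frac{\beta\,t^{k+1}}{(k-1+\beta)(k+\beta)}.$$
This is the backward equation of the process, whose solution is unique for $0\le t<1$. Since $U(1)=\infty$,
one has $g_s(1-)=1$, so there is no explosion. \eop

At $\beta=1$ these formulas give the reversible pair $t^n$ and $1-(1-t)^{1/n}$ of Valero and Ginebra (2024).
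As $\beta\to0$ the branching process becomes the Yule process, whose laws form the geometric model of
Marshall and Olkin (1997).

In the terminology of Valero and Ginebra (2024), a model extension is statistically stable if a second use
of it changes nothing. For every $\alpha>1$, the models of Theorem 1 give such extensions. Randomly stopped
maxima replace a cdf $F$ by $\{h_n(F):n\ge1\}$. Combining them with their inverses, in either order, gives
$\{h_r(F):r\in\mathbb Q,\ r>0\}$. Both families contain $F$, and both transformations are stable because
$h_r\circ h_s=h_{rs}$. The same holds for minima, with survival functions in place of cdfs.

\section{Final comments}

For light-tailed variables with no mass at one, commutation restricts the set of smallest values, by
Theorem 2, but places no restriction on the exponent $\alpha>1$, by Theorem 1.

Theorem 2 describes the index sets and does not list the laws that realize them. We have not determined
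whether $q>1$ can occur, what the best value of $c_\alpha$ is, or whether there are extreme reversible
multiplicative models with $1<\alpha<2$. No rigidity statement is made without an exponential moment.

\section*{Appendix 1: Proof of Theorem 1 when $1<\alpha<2$}
\setcounter{equation}{0}
\renewcommand{\theequation}{A1.\arabic{equation}}

Here $0<\gamma<1/2$, $0<\varepsilon\le1$ and $n\ge2$. All constants depend only on $\alpha$. By Lemma 1,
\begin{equation}\label{wk}
\gamma\varepsilon/2\le\delta\le\varepsilon,\qquad \delta e^{-k\varepsilon}\le w_k\le\delta\quad(k\ge1).
\end{equation}
We treat small values of $z=k\varepsilon$ by a renewal argument, and the other values by contour integration.

\begin{lemma}
There is $\eta\in(0,1/8]$ such that $\ell_k>0$ whenever $1\le k\le\eta/\varepsilon$.
\end{lemma}
\pf Write $h=h_n$, $b_j=w_j/j$, $\lambda_j=j\ell_j$ and $y_j=[t^j](w(h)-1)$. By (\ref{h}),
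\begin{equation}\label{fe}
\ell=-(n-1)\Lambda+nb-b\circ h.
\end{equation}
Applying $t\,d/dt$ gives
\begin{equation}\label{rec}
\lambda_k=nw_k-ny_k-\sum_{l=1}^{k-1}\lambda_ly_{k-l}.
\end{equation}
Assume inductively that $\ell_1,\ldots,\ell_{k-1}\ge0$. Let $Y_s$ be $ns$ plus a compound Poisson process that
has jumps of size $l$ at rate $\ell_l$, for $1\le l<k$. Put $\kappa=(n-1)\Lambda-\sum_{l=1}^{k-1}\ell_l$. Since
$h=t^ne^{\ell}$,
$$[t^l]h^j=e^{-\kappa j}\Pr(Y_j=l)\qquad(j\ge1,\ l\le k).$$
Hence $y_l\ge0$ for $l\le k$, and (\ref{rec}) gives $\lambda_l\le n\delta$. It follows that
$E[Y_s-ns]\le nsz$.

We first bound $\kappa$ from below. Adding the coefficients of $t,\ldots,t^{k-1}$ in (\ref{fe}) gives
$$\kappa=(n-1)\sum_{j\ge k}b_j-\sum_{j=1}^{k-1}b_j\{1-e^{-\kappa j}\Pr(Y_j<k)\}.$$
By Markov's inequality, the expression in braces is at most $j\kappa^++\min(1,2nj/k)$. Using (\ref{wk}) and
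$k\delta\le1$,
$$\kappa+\kappa^+\ge(n-1)\delta\int_\eta^\infty\frac{e^{-y}}{y}\,dy-\delta(1+\log2n).$$
The integral diverges as $\eta\downarrow0$. So $\eta\le1/8$ can be chosen, independently of $n$, $k$ and
$\varepsilon$, to ensure that $\kappa\ge16n\varepsilon$.

The events $\{Y_j=k\}$ are disjoint. Those with $j\le s:=k/(2n)$ imply $Y_s-ns\ge k/2$, which has probability
at most $z$. For the others, $e^{-\kappa j}\le e^{-8z}$. Therefore $y_k\le\delta(e^{-8z}+z)$. Also
$\sum_{l<k}y_l\le\delta k/n$, because $Y_j\ge nj$. Substituting in (\ref{rec}),
$$\lambda_k\ge n\delta(e^{-z}-e^{-8z}-2z)\ge n\delta z>0,$$
where we used $e^{-8z}\le1-4z$ for $0\le z\le1/8$. \eop

Since $\beta>1/2$, the function $X$ is analytic in the right half-plane and continuous on its closure. Put
$R(y)=-\Re X(iy)$ for $0\le y\le\pi$.

\begin{lemma}
There are constants $a,C>0$ such that, for all small $\varepsilon$,
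\begin{enumerate}
\item $R$ is increasing, and $R(\pi y)\ge2a\varepsilon\log(1+(y/\varepsilon)^\alpha)$ for $0\le y\le1$,
\item $\int_0^\pi|D'(iy)|\,dy\le C\varepsilon\log(1/\varepsilon)$, and $|D'|\le C\varepsilon$ on the line
$\Im v=\pi$,
\item $\Re X'>0$ on $\Omega$, and $\Re X'\ge1/C$ on the part of $\Omega$ where $\Im v>\pi\delta$.
\end{enumerate}
\end{lemma}
\pf By Lemma 1, $0<\arg X'<\gamma\pi<\pi/2$ on $\Omega$. So $R$ increases, and
$\Re X'\ge\cos(\gamma\pi)|X'|$.

From the definition of $u$ one has $u(\varepsilon\zeta)/\varepsilon=\zeta^\beta V_\varepsilon(\zeta)$, where
$V_\varepsilon$ is analytic in $|\zeta|<1$ and converges locally uniformly, as $\varepsilon\to0$, to a function
with value $1/\beta$ at zero. Inverting $\zeta V_\varepsilon(\zeta)^\alpha$ gives
$X(i\varepsilon y)=\varepsilon(i\beta y)^\alpha(1+o(1))$ as $(y,\varepsilon)\to(0,0)$. Since
$\cos(\alpha\pi/2)<0$, part 1 holds when $y/\varepsilon$ is small. By monotonicity it holds, with a smaller $a$,
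on any bounded range of $y/\varepsilon$.

Now let $4\pi^2\varepsilon\le y\le\pi$ and $x=X(iy)$. Then $\Im x\ge y-\pi\delta\ge y/2$, so
$|1-e^{\pm(x+\xi)}|\ge y/(2\pi)$. Because $\Re u(x)=0$, the formulas (\ref{rep}) give
$$R(y)\ge\delta\log\frac{y}{2\pi\varepsilon}\ge\frac\delta2\log\frac y\varepsilon,\qquad
|u'(x)-1|\le\frac{2\pi\delta}{y}\le\frac12.$$
This completes part 1, and it gives $|D'(iy)|\le4\pi\delta/y$ in this range. In the remaining range,
$$\cos(\gamma\pi)\int_0^{4\pi^2\varepsilon}|X'(iy)|\,dy\le\Im X(4\pi^2\varepsilon i)\le4\pi^2\varepsilon.$$
On $\Im v=\pi$ one has $X'=1/w(t)$ with $t<0$, and $1-\delta\le w(t)\le1$. This proves part 2.

The scaling above also shows that there is a constant $\rho>0$ such that $|x|\le\rho\varepsilon$ implies
$|u(x)|<\pi\delta$. For $x\in S$ with $|x|>\rho\varepsilon$, the quantity
$|u'(x)|=|1+(1-c)/(e^x-1)|^\gamma$ is bounded by a constant. This proves part 3. \eop

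\begin{lemma}
If $\varepsilon$ is small enough, then $\ell_k>0$ for all $n\ge2$ and all $k\ge\eta/\varepsilon$.
\end{lemma}
\pf By (\ref{ell}) and Cauchy's formula, for large $x_0>0$,
\begin{equation}\label{cauchy}
\ell_k=n\int_0^\infty\sigma[0,\xi]e^{-k\xi}d\xi-\frac1\pi\Im\int_{x_0}^{x_0+i\pi}D(nu(x))e^{kx}dx.
\end{equation}
Let $\Omega_n=\{v\in\Omega:\Re v>0\mbox{ or }\Im v<\pi/n\}$. If $v\in\Omega_n$, then $nv$ lies in the right
half-plane or in $\Omega$. So we may move the path until $v=u(x)$ runs along the boundary of $\Omega_n$.
There is no contribution from $\Re v=-\infty$, where $D$ grows at most linearly and $e^{kx}$ decays
exponentially. The pieces of the path on $v>0$ and on $\Im v=\pi$ give real integrals. Two pieces remain.

The first runs leftwards from zero along $x=-\xi$. Lemma 1 gives $\Im D(v)\ge-\min(\Im v,\pi\delta)$ on the
closure of $\Omega$. So this piece and the first term of (\ref{cauchy}) contribute together at least
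$$M=\int_0^\infty(n\sigma[0,\xi]-\delta)^+e^{-k\xi}d\xi.$$
The density of $\sigma$ multiplied by $\xi^\gamma$ is decreasing, and hence
$\sigma[0,\xi]\ge\delta\min(1,\xi/\varepsilon)^\beta$. Restricting the integral to
$\xi/\varepsilon\ge(2/n)^\alpha+1/z$, where $n\sigma[0,\xi]\ge2\delta$, gives
\begin{equation}\label{main}
M\ge\frac{n\delta}{2ek}\,\min(1,z^{-\beta})\,\exp\{-z(2/n)^\alpha\}.
\end{equation}

The second piece, $\Gamma$, runs in the $v$-plane horizontally to $i\pi/n$ and then vertically to $i\pi$. It
starts on the oblique side of $\Omega$ if $1/n\le\delta$, and at $\Re v=-\infty$ otherwise. We integrate by
parts. At the ends of $\Gamma$ the product $D(nv)e^{kX(v)}$ is real or tends to zero, so the absolute value of the
contribution of $\Gamma$ is at most
$$\Delta=\frac{n}{\pi k}\int_\Gamma|D'(nv)|\,e^{k\Re X(v)}\,|dv|.$$
On the horizontal part, $|D'(nv)|\le C\varepsilon$, and the integral of $e^{k\Re X}$ is at most
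$(C/n)e^{-kR(\pi/n)}$. Indeed, if $1/n\le\delta$, this part has length at most $C/n$ and $\Re X$ increases along it.
If $1/n>\delta$, use part 3 of Lemma 3 and $k\ge\eta/\varepsilon\ge\eta\gamma n/2$. Divide the vertical part into
intervals of length $\pi/n$. Lemma 3 and the symmetries of $D$ then give
\begin{align*}
\Delta&\le C\,\frac{n\varepsilon}{k}\log\frac1\varepsilon\cdot
\frac1n\sum_{j=1}^{n-1}\Big(1+\Big(\frac{j}{n\varepsilon}\Big)^{\alpha}\Big)^{-2az}\\
&\le C\,\frac{n\varepsilon}{k}\log\frac1\varepsilon\cdot\big(1+(n\varepsilon)^{-\alpha}\big)^{-az}
\int_0^1\big(1+(y/\varepsilon)^\alpha\big)^{-az}dy.
\end{align*}
Since $n^\alpha\log(1+(n\varepsilon)^{-\alpha})\ge\log(1+\varepsilon^{-\alpha})$, for small $\varepsilon$ and all $n$
one has
$$\big(1+(n\varepsilon)^{-\alpha}\big)^{-az}\le\exp\{-z(2/n)^\alpha\}.$$
If $az\ge1$, the last integral is at most
$\varepsilon\int_0^\infty(1+azy^\alpha)^{-1}dy\le C\varepsilon z^{-\beta}$. If $\eta\le z<1/a$, it is at most
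$\int_0^1(\varepsilon/y)^\theta dy$, where $\theta=\min(1/2,\alpha a\eta)$. Comparing with (\ref{main}),
$$\Delta/M\le C\varepsilon^\theta\log(1/\varepsilon)$$
uniformly in $n\ge2$ and $z\ge\eta$. This is less than one for small $\varepsilon$. \eop

Lemmas 2 and 4 cover all $k\ge1$, and this completes the proof of Theorem 1.

\section*{Appendix 2: Completion of the proof of Theorem 2}
\setcounter{equation}{0}
\renewcommand{\theequation}{A2.\arabic{equation}}

We use the notation of Section 2 and assume that $P\equiv p$. The letters of Section 3 and Appendix 1 are free
for reuse, and $c,C$ denote positive constants depending on $N$. Let $d$ be the greatest common divisor of the
differences between values of $N$, and let $A=B^{-1}$ near zero. If $f(t)=p_\nu t^\nu F(t)$ with $F(0)=1$, then
\begin{equation}\label{prod}
B(t)=B'(0)\,t\,e^{L(t)},\qquad L=\sum_{j\ge0}\nu^{-j-1}\log F(f_j).
\end{equation}
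In particular $B(\zeta t)=\zeta B(t)$ when $\zeta^d=1$.

Put $h_n=\varphi(n^\alpha\psi)$. Since $G=-p\psi^\beta$ on $(0,1)$, near zero one has
$$h_n=A(B^n)=\sum_k a_k(n)t^k.$$
Here $a_k(n)=0$ unless $k\ge n$ and $k\equiv n\pmod d$, and we call such $k$ admissible. By Proposition 1,
$n\in\mathcal D_N$ exactly when $h_n$ is a pgf.

The first two lemmas give lower bounds for probabilities. The first is an instance of Ostrowski's
overconvergence argument.

\begin{lemma}
There is $C$ such that $\Pr(W\ge x)\ge e^{-Cx}$ for all large $x$.
\end{lemma}
\pf Put $m_k=E[W^k]/k!$ and choose $\rho\le1$ with $m_k\le\rho^{-k}$ for all $k$. Then $\|W\|_r\le r/\rho$ for
integers $r\ge1$. It suffices to prove that $\|W\|_r\ge cr$, since the Paley--Zygmund inequality for $W^r$ then
gives $\Pr(W\ge cr/2)\ge e^{-Cr}$.

Suppose instead that $\epsilon_r=e\|W\|_r/r\to0$ along a subsequence. Let $k_r=\lceil r\sqrt{\epsilon_r}\,\rceil$,
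and let $\varphi_r$ be the sum of the terms of degree less than $k_r$ in the Taylor series of $\varphi$. For
$k_r\le k\le r$ one has $m_k\le(e\|W\|_r/k)^k\le\epsilon_r^{k/2}$. Hence
$$|\varphi-\varphi_r|\le2\epsilon_r^{k_r/2}+2^{-r}\qquad\mbox{on }|s|\le\rho/2,$$
and $k_r^{-1}\log|\varphi-\varphi_r|\to-\infty$ uniformly there. On any finite chain of discs along which $\varphi$
continues analytically, these functions are locally uniformly bounded above. The three circles theorem carries
the limit $-\infty$ along the chain. Thus $\varphi_r$ converges uniformly to the continuation of $\varphi$ along
every path of continuation.

Write $s=(\omega/p)^\alpha$ and $\Phi(\omega)=\varphi(s)$. For a large $T$, the function $\Phi$ continues to
$\Re\omega\ge T$ as $A(e^{-\omega})$, with modulus at most one. Continue it from $T$ up to $T+2\pi i$, and then
leftwards towards $2\pi i$. On the last segment the continuation is $\Phi(\omega-2\pi i)\in(0,1)$.

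If $\alpha$ is not an integer, one turn along a small circle around $2\pi i$ changes the value, because $\varphi$ is
injective near zero. That circle gives a closed path in the $s$-plane. This contradicts the convergence of the
polynomials $\varphi_r$.

If $\alpha$ is an integer, then $\alpha\ge2$ and the continuation is analytic at $2\pi i$. Along the path from $T$ to
$2\pi i$, the argument of $s$ increases from $0$ to $\alpha\pi/2\ge\pi$. The part with $\arg s\le\pi$ and its mirror
image form a closed curve around zero, on which $\limsup_r\max|\varphi_r|\le1$. By the maximum principle,
$|\varphi|\le1$ near zero. This contradicts $\varphi(0)=1$ and $\varphi'(0)=-1$. \eop

\begin{lemma}
For each $\theta>0$ there are $j_0$ and $C_0$ such that $\Pr(Z_j=k)\ge e^{-\theta k}$ whenever $j\ge j_0$,
$k\ge C_0\nu^j$ and $k\equiv\nu^j\pmod d$.
\end{lemma}
\pf The variable $\mu^jW$ is a sum of $Z_j$ independent copies of $W$, and Chernoff's bound gives
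$\Pr(W_1+\cdots+W_k\ge2k)\le e^{-ck}$. By Lemma 5 we can fix $j_1$ so that, for large $k$,
$$\Pr(Z_{j_1}\ge k)\ge\Pr(W\ge2k\mu^{-j_1})-e^{-ck}\ge e^{-ck}.$$
In particular $N$ is unbounded. Since $Z_{j_1}$ has an exponential moment, there is $H>1$ such that each interval
$[k,Hk]$ with $k$ large contains an $l$ with $\Pr(Z_{j_1}=l)\ge e^{-2ck}$.

Choose a finite set $V$ of values of $N$ with minimum $\nu$, with maximum $\nu'>H(\nu+1)+1$, and whose differences
have greatest common divisor $d$. For large $l$, the sums of $l$ elements of $V$ include every
$k\equiv l\nu\pmod d$ in $[l\nu+C,l\nu'-C]$ (Nathanson, 1972). Given a large $k\equiv\nu^{j_1+1}\pmod d$, take $l$ as
above in the interval starting at $\lfloor k/(H(\nu+1))\rfloor$. Then $k$ is a sum of $l$ elements of $V$, and so
$\Pr(Z_{j_1+1}=k)\ge e^{-C_1k}$ for a constant $C_1$.

Fix $r\ge1$ with $C_1\mu^{-r}<\theta/2$, and put $j_0=j_1+1+r$. Given a large $k\equiv\nu^{j_0}\pmod d$, choose
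$l\equiv\nu^{j_1+1}\pmod d$ within $d$ of $k\mu^{-r}$. The variable $Z_r$ has span $d$. By the lattice local limit
theorem, a sum of $l$ independent copies of it equals $k$ with probability of order $l^{-1/2}$. Hence
$\Pr(Z_{j_0}=k)\ge e^{-\theta k/2}$.

Finally let $j\ge j_0$. Require every individual before generation $j$ to have $\nu$ children, except for one
individual of generation $j-j_0$ and its descendants. This gives
$$\Pr(Z_j=k)\ge p_\nu^{\nu^j}\Pr(Z_{j_0}=k-\nu^j+\nu^{j_0}),$$
which is at least $e^{-\theta k}$ when $k\ge C_0\nu^j$ and $C_0$ is large. \eop

We use Laplace's method in the following form. Let $K$ range over a compact family of functions analytic on a
fixed neighbourhood of a compact interval $J$, real on $J$, and with $K''>0$ on $J$. For each small $\tau>0$,
uniformly in $K$ and $x\in J$,
\begin{equation}\label{lap}
\begin{gathered}
\Re K(x+iy)\le K(x)-cy^2\qquad(|y|\le\tau),\\
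\int_{-\tau}^{\tau}e^{l\{K(x+iy)-K(x)-iyK'(x)\}}dy\sim\Big(\frac{2\pi}{lK''(x)}\Big)^{1/2}\qquad(l\to\infty).
\end{gathered}
\end{equation}

For large $n$ choose $j$ with $\lambda=n^\alpha\mu^{-j}\in[\mu,\mu^2]$, so that $\nu^j\le n$. Then
\begin{equation}\label{split}
h_n(e^z)=f_j(e^{K(z)}),\qquad K(z)=\log\varphi(\lambda\psi(e^z)).
\end{equation}
Here $K(0)=0$, $K'(0)=\lambda$ and $K''(0)=\lambda(\lambda-1)\operatorname{Var}W>0$. Fix $\tau\in(0,\pi/d)$ so small
that (\ref{lap}) holds for this family on $J=[-\tau,\tau]$, that $0<K'\le2\mu^2$ on $J$, and that $\psi(e^z)$ is
injective on $|z|\le2\tau$. For $\delta\in(0,\tau)$ define the compact star-shaped set
$$Q=\{|t|\le e^\delta\}\setminus\{\zeta e^z:\ \zeta^d=1,\ \Re z>-\tau,\ |\Im z|<\tau\}.$$
Take $\delta$ so small that $f$ is analytic near $Q$ with $|f|<1$, and that
\begin{equation}\label{hor}
\Re K\le-4\mu^2\delta\qquad\mbox{on the segments }[-\delta,\delta]\pm i\tau.
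\end{equation}
For a fixed large $r$, the function $B\circ f_r$ is analytic near $Q$ and continues $B^{\nu^r}$. It extends $G$ to
$Q$, with $\max_QG<0$. Decrease $\delta$ so that all its zeros in $Q$ lie in $|t|\le1$. Let $q$ be the least positive
integer whose product with the multiplicity of each of these zeros is divisible by $\nu^r$. Then $q$ divides $\nu^r$,
and $q=1$ if $f$ has no zero in $0<|t|\le1$.

\begin{lemma}
Let $n$ be large. If $h_n$ is a pgf, then $q$ divides $n$. If $q$ divides $n$, then $B^n$ is analytic in the open unit
disc with $|B^n|=e^{nG}$, the function $h_n$ is analytic near $Q\cup\{|t|\le1\}$, and $|h_n|\le1$ on $Q$.
\end{lemma}
\pf Suppose that $h_n$ is a pgf. It is analytic at $1$, and hence near the closed unit disc. On a small circle
$|t|=\rho$, inside the domain of $B$, the function $G$ is bounded below. Since $G\circ h_n=nG$, for large $n$ the
connected set $h_n(Q\cap\{|t|<1\})$ cannot meet this circle, and so lies inside it. Thus $B\circ h_n$ continues $B^n$
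across every zero of $B\circ f_r$ in $Q$. Comparing multiplicities shows that $q$ divides $n$.

Conversely, let $q$ divide $n$. Then $B^n$ continues to a neighbourhood of $Q$, and for large $n$ it is uniformly
small on $Q$. So $A(B^n)$ continues $h_n$ there, with modulus at most one. On the rectangle $-\tau\le\Re z\le0$,
$|\Im z|\le\tau$, and on the segments in (\ref{hor}), one has $\Re K\le0$. So (\ref{split}) is analytic near these
sets. The two expressions agree for real $z$ near $-\tau$, and hence along their whole common path. In the same way,
$\exp(-np\psi^\beta)$ continues $B^n$ to the part of the rectangle with $\Re z<0$, where $\psi$ avoids $(-\infty,0]$.
Rotation by the $d$th roots of unity completes both continuations. Finally, $|B^n|=e^{nG}$ because on each compact
disc $(B^n)^{\nu^m}=(B\circ f_m)^n$ for large $m$. \eop

Since $h_n(1)=1$, the next lemma finishes the proof of Theorem 2. Its second step is in the spirit of the results of
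Handelman (1992) on the eventual positivity of powers of polynomials.

\begin{lemma}
If $n$ is a large multiple of $q$, then $a_k(n)\ge0$ for every admissible $k$.
\end{lemma}
\pf \emph{Step 1: $k\ge Cn$.} Apply Cauchy's formula on the boundary of $Q\cup\{|t|\le1\}$. The arcs of radius
$e^\delta$ contribute $O(e^{-\delta k})$. By (\ref{split}) and symmetry,
\begin{equation}\label{sum}
a_k(n)=d\sum_l\Pr(Z_j=l)\,I(l,k)+O(e^{-\delta k}),\qquad
I(l,k)=\frac1{2\pi i}\int_{\delta-i\tau}^{\delta+i\tau}e^{lK(z)-kz}dz.
\end{equation}
The series is integrated term by term on the path through $-i\tau$ and $i\tau$, where $\Re K\le0$. In each single
integral $I(l,k)$ we may then use the path through $x-i\tau$ and $x+i\tau$, for any $x\in[-\delta,\delta]$.

If $k/l>K'(\delta)$, take $x=\delta$. The integrand is then at most $\exp\{-k(\delta-K(\delta)/K'(\delta))\}$ in modulus.
In the other cases $k\le2\mu^2l$, so by (\ref{hor}) the horizontal parts contribute $O(e^{-\delta k})$. If
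$k/l<K'(-\delta)$, take $x=-\delta$. On the vertical part the integrand is then at most
$\exp\{k(\delta+K(-\delta)/K'(-\delta))\}$ in modulus. By strict convexity both bounds decay exponentially in $k$,
uniformly in $\lambda$. In the remaining case take $x$ with $K'(x)=k/l$. By (\ref{lap}), the vertical part is positive
for large $k$.

Thus there is $\theta\in(0,\delta/2)$, independent of $n$, such that $I(l,k)\ge-e^{-2\theta k}$ for all $l$ and all large
$k$. If $|l-k/\lambda|\le d$, then $x=O(1/k)$ and (\ref{lap}) gives $I(l,k)\ge ck^{-1/2}$. Choose such an $l$ with
$l\equiv\nu^j\pmod d$. If $C$ is large and $k\ge Cn$, then $C_0\nu^j\le l\le k$. Lemma 6 and (\ref{sum}) give, for large
$n$,
$$a_k(n)\ge ck^{-1/2}e^{-\theta k}-O(e^{-2\theta k})>0.$$

\emph{Step 2: $n\le k\le(1+\epsilon)n$, for a small $\epsilon\in(0,1)$.} Since $h_n=A'(0)B^n+O(t^{2n})$, it suffices by
(\ref{prod}) to show that $[t^m]e^{nL}\ge0$ for $m\le\epsilon n$.

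Let $\Gamma$ be the additive semigroup generated by the positive exponents occurring in $F$, and let
$\gamma_1,\ldots,\gamma_s$ be its minimal generators. By induction, $f_m(t)/t^{\nu^m}$ has exponents in
$\Gamma\cup\{0\}$. So $L$ has exponents in $\Gamma$, and all the terms of the series in (\ref{prod}) after the first have
exponents in $\Gamma+\Gamma$. The coefficient of $L$ at each minimal generator is therefore $1/\nu$ times that of $F$,
and it is positive. Choosing one representation of each element of $\Gamma$, write
$$L(t)=\mathcal L(t^{\gamma_1},\ldots,t^{\gamma_s}),\qquad \mathcal L(x)=\sum_{\kappa\ne0}L_\kappa x^\kappa,$$
with multi-indices $\kappa$. Then $|L_\kappa|\le C_2^{|\kappa|}$, and $L_{e_m}>0$ for each unit vector $e_m$.

Let $v_\kappa=[x^\kappa]e^{n\mathcal L}$ and $C_3=2/\min_mL_{e_m}$. We show by induction on $|\kappa|\le\epsilon n$ that
$v_\kappa>0$, and that $v_{\kappa-e_m}\le C_3\epsilon\,v_\kappa$ whenever $\kappa_m\ge1$. One has $v_0=1$, and
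differentiation gives
$$\kappa_mv_\kappa=n\sum_{e_m\le\omega\le\kappa}\omega_mL_\omega v_{\kappa-\omega}
\ge nv_{\kappa-e_m}\Big(L_{e_m}-\sum_{|\omega|\ge2}|\omega|C_2^{|\omega|}(C_3\epsilon)^{|\omega|-1}\Big).$$
For small $\epsilon$, independent of $n$, the bracket is at least $L_{e_m}/2$. Since $\kappa_m\le\epsilon n$, this closes
the induction. Each required coefficient of $e^{nL}$ is a sum, possibly empty, of such $v_\kappa$.

\emph{Step 3: $(1+\epsilon)n\le k\le Cn$.} Put $g(y)=G(e^y)$ and $\chi(y)=\log f(e^y)$ for $y<0$. From
$\nu g=g\circ\chi$,
$$\nu g''=g''(\chi)\,\chi'^2+g'(\chi)\,\chi''>0.$$
Also $g'(-\infty)=1$, and $g'(0-)=\infty$ because $G=-p\psi^\beta$. So $g'(y)=k/n$ has a solution $y$ in a fixed compact
interval. On the circle $|t|=e^y$, Lemma 7 gives $h_n=A'(0)B^n+O(e^{2ng(y)})$. Except at the $d$ points $\zeta e^y$ one
has $|f(t)|<f(e^y)$, and hence
$$\nu G(t)=G(f(t))\le G(|f(t)|)<\nu g(y).$$
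Cauchy's formula and (\ref{lap}) now give, uniformly over the admissible $k$ in this range,
$$a_k(n)\sim d\,A'(0)\,\frac{e^{ng(y)-ky}}{\sqrt{2\pi ng''(y)}}>0.$$
The three steps cover every admissible $k$. \eop

\section*{Bibliography}

\begin{description}
\item[] Athreya, K.B., Ney, P.E. (1972). \emph{Branching Processes}. Springer, New York.

\item[] Biggins, J.D., Bingham, N.H. (1993). Large deviations in the supercritical branching process.
\emph{Advances in Applied Probability}, 25, 757--772.

\item[] Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476--1489.

\item[] Fleischmann, K., Wachtel, V. (2009). On the left tail asymptotics for the limit law of supercritical
Galton--Watson processes in the B\"ottcher case. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
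Statistiques}, 45, 201--225.

\item[] Gnedenko, B.V., Korolev, V.Yu. (1996). \emph{Random Summation: Limit Theorems and Applications}. CRC Press,
Boca Raton.

\item[] Hambly, B.M. (1995). On constant tail behaviour for the limiting random variable in a supercritical branching
process. \emph{Journal of Applied Probability}, 32, 267--273.

\item[] Handelman, D. (1992). Polynomials with a positive power. \emph{Contemporary Mathematics}, 135, 229--230.

\item[] Harris, T.E. (1948). Branching processes. \emph{Annals of Mathematical Statistics}, 19, 474--494.

\item[] Klebanov, L.B., Kakosyan, A.V., Rachev, S.T., Temnov, G. (2012). On a class of distributions stable under
random summation. \emph{Journal of Applied Probability}, 49, 303--318. arXiv:1008.3150.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with
application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

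\item[] Milnor, J. (2006). \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press.

\item[] Nathanson, M.B. (1972). Sums of finite sets of integers. \emph{American Mathematical Monthly}, 79, 1010--1012.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

\item[] Schilling, R.L., Song, R., Vondra\v{c}ek, Z. (2012). \emph{Bernstein Functions}, 2nd ed. De Gruyter, Berlin.

\item[] Valero, J., Ginebra, J. (2024). On statistical model extensions based on randomly stopped extremes. arXiv
preprint, December 2024.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly
stopped model extensions. arXiv:2609.30106.
\end{description}

\end{document}
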